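# Learning to Stabilize a Gaussian Linear System Takes as Many Steps as Its Lyapunov Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must an unknown linear system be explored before it can be stabilized? We answer this question in the Bayesian model of Treven, Curi, Mutný and Krause, for large state dimension $d$ and $o(d)$ inputs. After $k\approx sd$ steps, $0<s<1$, the smallest attainable closed-loop spectral radius is asymptotically the geometric mean of the $k$ largest eigenvalue moduli of the system. The optimal exploration time is therefore, to leading order, the Lyapunov (Kaplan–Yorke) dimension. It exceeds the number of unstable modes, and it reaches $d$ when the open-loop spectral radius reaches $\sqrt e$. The lower bound covers all probing signals, stopping rules and linear time-invariant controllers, even with a noiseless simulator. A single pulse on one noisy trajectory attains it.

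## 1 Introduction

Most algorithms that learn a linear quadratic regulator must be given a stabilizing controller. Without one, the state grows exponentially while data are collected, so the length of this initial phase matters greatly.

Treven et al. (2021) split the design of this phase into a *probing signal* and a *stopping rule*. Their algorithm, eXploration, puts a Gaussian prior on the system and stops once a semi-definite program stabilizes a whole credibility ellipsoid. They prove termination under Gaussian probing and leave the optimal choice of actions open. We ask how early any probing signal and any stopping rule can succeed under their prior.

Earlier work suggests two answers: the state dimension, or the number of unstable modes. In general neither is correct. With eigenvalues ordered by decreasing modulus, the answer is

$$
d_L(A)=\max\{k:\ |\lambda_1(A)\cdots\lambda_k(A)|\ge 1\},
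$$

the integer part of the Lyapunov dimension of Kaplan and Yorke (1979). Informally, an input sent through the first $k$ explored directions leaves them amplified by $|\lambda_1\cdots\lambda_k|$. Stable modes must be learned too, until their contraction offsets the expansion of the unstable ones.

**Contributions.** We prove a lower bound on the closed-loop spectral radius after any amount of exploration linear in $d$ (Theorem 1). We give an algorithm, PULSE, that matches it (Theorem 2). Together they determine the optimal exploration time, including its constant (Theorem 3). By comparison, the stopping rule of eXploration needs at least $d$ steps under any probing, and at least order $d^2$ under Gaussian probing (Proposition 4).

### 1.1 Related Work

**Learning to stabilize.** Faradonbeh et al. (2019) and Chen and Hazan (2021) identify the entire system first. The latter use exponentially large pulses, an idea we borrow. Hu et al. (2022) learn only the unstable subspace, under assumptions on eigenvalue gaps and actuation. To stabilize *every* system consistent with noiseless data, the states must span the state space (van Waarde et al., 2020), or its minimal part (Werner and Peherstorfer, 2022). Our result shows when success with high probability takes less.

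**Lower bounds.** Tsiamis et al. (2022) and Zeng et al. (2023) construct systems that need exponentially many samples when input power is bounded. Closest to our setting, Chen and Hazan (2021) show that a Gaussian system with $B=I$ forces cost $2^{\Omega(d)}$ within $d/8$ steps. Their conditioning argument, which builds on Braverman et al. (2020), is our Lemma 5. Dereziński et al. (2026) prove related lower bounds for solving linear equations from matrix–vector products. To our knowledge, neither the optimal spectral radius nor a sharp threshold for adaptive exploration was known for Gaussian systems.

**Controller synthesis.** PULSE combines the companion form of dynamic mode decomposition (Rowley et al., 2009) with deadbeat pole placement (Ackermann, 1972). The new claim is that this reduced-order design is optimal among all learners.

## 2 Problem Statement and Background

The system is

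$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=0,
$$

with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$ and independent noise $w_t\sim\mathcal N(0,\sigma_w^2I)$. As in Treven et al. (2021), the entries of $A$ and $B$ are independent $\mathcal N(0,\sigma^2)$, where $\sigma^2=\sigma_w^2/\lambda$ and $\lambda$ is the prior parameter. We let $d\to\infty$ with

$$
\sigma^2=g^2/d,\qquad 1\le m=o(d),
$$

and $g,\sigma_w>0$ fixed. The spectral radius $\rho(A)$ then tends to $g$. Probabilities include the draw of the system, and "w.h.p." means with probability tending to one.

A *learner* chooses inputs of any size from the past and a random seed. At a stopping time $\tau$, having seen $x_1,\dots,x_\tau$, it returns a controller $K(z)=D_c+C_c(z-A_c)^{-1}B_c$ of any finite order. The closed-loop matrix is

$$
M=\begin{pmatrix}A+BD_c&BC_c\\ B_c&A_c\end{pmatrix},
$$

which is $A+BK$ for a static gain. The learner *succeeds* if $\rho(M)<1$. We write $\mathcal H(M)=\sum_i\log_+|\lambda_i(M)|$, where $\log_+=\max(\log,0)$.

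Define

$$
r(u)=g\sqrt{1-u},\qquad \varphi(s)=\int_0^s\log r(u)\,du,\qquad h=\int_0^1\log_+r(u)\,du,
$$

$$
\rho_g(s)=e^{\varphi(s)/s}=\frac{g}{\sqrt e}\,(1-s)^{-\frac{1-s}{2s}}.
$$

By the circular law, $|\lambda_{\lfloor ud\rfloor}(A)|\to r(u)$ for $0<u<1$. Thus $\rho_g(s)$ is the limiting geometric mean of the largest $sd$ moduli. It decreases from $g$ to $g/\sqrt e$.

For $1<g<\sqrt e$, let $s_*\in(0,1)$ solve $\rho_g(s_*)=1$. For $g\ge\sqrt e$, let $s_*=1$. Then $d_L(A)/d\to s_*$ in probability.

## 3 Limits on Identifying a Stabilizing Controller

We prove the lower bound against a stronger observer. A *$k$-query learner* starts with a $\sigma$-field $\mathcal G_0$ that determines $B$ and is independent of $A$. It adaptively chooses orthonormal vectors $q_1,\dots,q_k$, observes each $Aq_i$ exactly, and returns a controller. Put

$$
\mathcal G_i=\sigma(\mathcal G_0,Aq_1,\dots,Aq_i),\qquad W_i=\operatorname{span}(q_1,\dots,q_i),
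$$

and let $P_i$ be the orthogonal projection onto $W_i^\perp$.

This model includes $k$ calls to a noiseless simulator with resets. It also includes $k+1$ steps of any trajectory. To see this, put the noise and the seed in $\mathcal G_0$, and choose $q_i$ so that $x_i\in W_i$. By induction, $x_{i+1}$ is $\mathcal G_i$-measurable.

**Theorem 1.** *Let $k\le d-m$ and $k/d\to s\in(0,1]$. For every sequence of $k$-query learners and every $\varepsilon>0$, w.h.p.*

$$
\frac{\mathcal H(M)}d\ \ge\ h+\int_0^s\log\min\{1,r(u)\}\,du-\varepsilon, \tag{1}
$$

$$
\rho(M)\ \ge\ \rho_g(s)-\varepsilon. \tag{2}
$$

Since $\mathcal H(A)/d\to h$, inequality (1) says that the instability cannot be reduced at all, to leading order, until the queries outnumber the unstable modes.

**Proof sketch.** The unobserved part of $A$ that maps into the range of $B$ acts as a random error in the feedback gain. For every controller, this bounds $|\det(z-A-BK(z))|$ from below by $|\det(z-A)|$ times a volume, up to a factor $e^{-o(d)}$. The volume measures how far the range of $(z-A)^{-1}B$ is from $W_k$. Query $i$, however it is chosen, multiplies it by at least about $\min\{1,r(i/d)\}$. Jensen's formula finishes the argument. The full proof is in Appendix B.

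## 4 The PULSE Algorithm

Below, $F^+$ denotes the pseudoinverse of $F$.

> **Algorithm 1: PULSE.** Input: $k\le d$ and $L>0$.
>
> 1. *Probing.* Play $u_0=Le_1$ and $u_1=\dots=u_k=0$. Observe $x_1,\dots,x_{k+1}$.
> 2. *Fitting.* With $p_0=1$, choose $p_1,\dots,p_k$ to minimize $\|\sum_{i=0}^kp_ix_{k+1-i}\|$.
> 3. *Filtering.* Set $f_j=\sum_{i=0}^jp_ix_{j+1-i}$ for $0\le j\le k$, and $F=(f_0,\dots,f_{k-1})$.
> 4. *Synthesis.* Return $K=e_1\kappa$, where $\kappa=L\,(p_1,\dots,p_k)F^+$.

**Theorem 2.** *Suppose that either*

- *$k/d\to s\in(0,1)$ and $\gamma>\rho_g(s)$, or*
- *$k=d$, $s=1$ and $\gamma>0$.*

*Let $L\ge e^{cd}$ for a constant $c>h+\max\{0,-\varphi(s)\}+\log_+(1/\gamma)$. Then PULSE achieves $\rho(A+BK)<\gamma$ w.h.p.*

**Proof sketch.** Without noise, the controller makes the explored block nilpotent. A signal that leaves this block after $j$ steps has been amplified by about $r((k-j)/d)\cdots r(k/d)$. These factors have geometric mean at most about $\rho_g(s)$, and the unexplored block has the smaller spectral radius $r(s)$. The loop between the blocks passes through an independent Gaussian matrix, so its gain is $O(d^{-1/2})$. Finally, the noisy trajectory is the noiseless trajectory of a nearby system whose law is close to the prior. The full proof is in Appendix C.

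### 4.1 The optimal exploration time

**Theorem 3.** *Let $g>1$ and $0<\varepsilon<s_*$.*

1. *For every learner, $\mathbb P(\text{success and }\tau\le(s_*-\varepsilon)d)\to0$.*
2. *With $L=e^{(h+\varepsilon)d}$ and a suitable $k$, PULSE succeeds w.h.p. within $(s_*+\varepsilon)d$ steps.*
3. *If $m=1$ and $g>\sqrt e$, the optimal time is exactly $d+1$: every learner limited to $d$ steps fails w.h.p., and PULSE succeeds w.h.p. in $d+1$.*

*Proof.* For part 1, run the learner for $\lfloor(s_*-\varepsilon)d\rfloor$ steps, using zero inputs after it stops and returning the zero controller if it has not stopped. Apply (2), noting that $\rho_g(s_*-\varepsilon)>1$.

For part 2, use Theorem 2 with $\gamma=1$. If $g<\sqrt e$, take $s$ slightly above $s_*$, so that $-\varepsilon<\varphi(s)<0$. Otherwise take $k=d$, noting that $\varphi(1)\ge0$.

For part 3, use (2) with $k=d-1$ and Theorem 2 with $k=d$. ∎

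In part 3, the last observation lowers the best spectral radius from about $g/\sqrt e$ to any positive constant.

## 5 Comparison with eXploration

The table evaluates the formulas above. It is not a simulation.

| Open-loop radius $g$ | 1.05 | 1.1 | 1.2 | 1.5 | $\sqrt e$ |
|---|---|---|---|---|---|
| Fraction of unstable modes, $1-g^{-2}$ | 0.09 | 0.17 | 0.31 | 0.56 | 0.63 |
| Optimal time divided by $d$, $s_*$ | 0.18 | 0.34 | 0.57 | 0.94 | 1 |

Since $\log\rho_g(s)=\log g-s/4+O(s^2)$, the ratio of the two rows tends to $2$ as $g\downarrow1$.

**Proposition 4.** *Let $g>1$.*

1. *Run eXploration with failure probability $\delta\le1/2$. For large $d$, it cannot stop before step $d$, whatever the probing. With independent $\mathcal N(0,\sigma_u^2I)$ inputs, $\mathbb P(\tau\le cd^2)\le Cc+o(1)$ for every $c>0$, where $C$ depends only on $g,\sigma_u,\sigma_w$.*
2. *For every learner and $\varepsilon>0$, $\mathbb P(\text{success and }\max_{t\le\tau}\|x_t\|\le e^{(h-\varepsilon)d})\to0$.*

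The proof is in Appendix D. By part 2, the pulse in Theorem 3 has essentially the size that the state of any successful learner must reach. While PULSE explores, its states are at most $e^{O(d)}$ w.h.p., because $\|A\|\le3g$ w.h.p.

## 6 Discussion and Conclusions

Under the Gaussian prior with few inputs, the Lyapunov dimension is the time needed to learn a stabilizing controller. Resets, noiseless data, knowledge of $B$ and dynamic feedback do not shorten it to leading order. Below $g=\sqrt e$, one can stop with a constant fraction of the state space unvisited. Above $\sqrt e$, one cannot.

The guarantees are asymptotic and averaged over the prior. PULSE is optimal in time, but its cost matches the lower bound only up to a constant in the exponent. The optimal cost exponent remains open, as does the threshold when $m$ is proportional to $d$.

## Appendix A. Gaussian Preliminaries

We use two published facts about an $n\times n$ matrix $G$ with independent $\mathcal N(0,1/n)$ entries.

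- **Circular law** (Tao and Vu, 2010). The empirical eigenvalue distribution of $G$ converges weakly, in probability, to the uniform law on the unit disc.
- **Norms of powers** (Bai and Yin, 1986). For each fixed $l$, $\|G^l\|\le l+1+o_P(1)$.

In particular, $\|A\|\le3g$ w.h.p. and $\mathcal H(A)=hd+o_P(d)$. All bases below are chosen measurably, for instance by Gram–Schmidt. Constants $C$ do not depend on $d$.

**Lemma 5.** *Let $V$ be a $\mathcal G_i$-measurable orthonormal basis of $W_i^\perp$. Given $\mathcal G_i$, the entries of $AV$ are independent $\mathcal N(0,\sigma^2)$.*

*Proof.* This holds for $i=0$. If it holds for $i$, rotate $V$ so that its first column is $q_{i+1}$. Revealing the first column of $AV$ leaves the law of the other columns unchanged, and so does any further known rotation of them. ∎

**Lemma 6.** *Let $\xi$ be a centered Gaussian vector in $\mathbb C^n\cong\mathbb R^{2n}$ with $\mathbb E\|\xi\|^2=v^2>0$. For any fixed $a$, the variable $\log_+(v/\|a+\xi\|)$ has mean at most $2$ and second moment at most $4$.*

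*Proof.* If $v_i^2$ are the eigenvalues of the real covariance matrix, then

$$
\mathbb Ee^{-\theta\|a+\xi\|^2}\le\prod_i(1+2\theta v_i^2)^{-1/2}\le(2\theta v^2)^{-1/2}.
$$

Taking $\theta=1/(2t^2v^2)$ gives $\mathbb P(\|a+\xi\|\le tv)\le\sqrt e\,t$. Integrate this tail bound. ∎

## Appendix B. Proof of Theorem 1

### B.1 A leverage bound

**Lemma 7.** *Let $p\ge1$ and $n=p+m\le d$. Fix $\Lambda\in\mathbb C^{p\times n}$ with $\|\Lambda\|\le1$, and $\Pi\in\mathbb C^{p\times d}$ with orthonormal rows. Let $\Gamma\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,\sigma^2)$ entries. Put $Z=\Lambda-\Pi\Gamma$ and $\ell=\operatorname{dist}(e_1,\ker Z)^2$. Uniformly in $p,\Lambda,\Pi$:*

1. *$\mathbb E\log^2\ell\le C\log^2(ed/p)$.*
2. *$\mathbb P(\ell<\min\{1,\sigma^2n\}-\varepsilon)\to0$ for each $\varepsilon>0$.*

*Proof.* Write the columns of $Z$ as $\zeta_j=c_j-\xi_j$, where $c_j=\Lambda e_j$. Then

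$$
\ell=\zeta_1^*(ZZ^*)^+\zeta_1\ge\|\zeta_1\|^2/(1+\|\Gamma\|)^2 .
$$

Part 1 follows from Lemma 6, since $\ell\le1$, $\mathbb E\|\xi_1\|^2=g^2p/d$ and $\mathbb E\|\Gamma\|^2\le C$.

For part 2 we use the standard leave-one-out method (cf. Dozier and Silverstein, 2007). Fix $\eta\in(0,1)$ and set

$$
R=(ZZ^*+\eta)^{-1},\qquad R_j=(ZZ^*-\zeta_j\zeta_j^*+\eta)^{-1},
$$

$$
t=\sigma^2\operatorname{tr}R,\qquad a_j=c_j^*R_jc_j,\qquad \delta_j=(1+a_j+t)^{-1}.
$$

Note that $t\le g^2/\eta$, $a_j\le1/\eta$ and $|\operatorname{tr}R-\operatorname{tr}R_j|\le1/\eta$.

Given $R_j$, the form $\xi_j^*R_j\xi_j$ has mean $\sigma^2\operatorname{tr}R_j$ and variance at most $2\sigma^4d/\eta^2$. Also $\mathbb E|c_j^*R_j\xi_j|^2\le\sigma^2/\eta^2$. Hence $\zeta_j^*R_j\zeta_j-a_j-t$ and $c_j^*R_j\zeta_j-a_j$ have second moments $O_\eta(1/d)$.

In the rest of this proof, $o(1)$ denotes a term that tends to zero in $L^1$ for fixed $\eta$, uniformly in $j,p,\Lambda,\Pi$. The Sherman–Morrison formula gives

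$$
\zeta_j^*R\zeta_j=1-\delta_j+o(1), \tag{3}
$$

$$
c_j^*Rc_j=a_j-a_j^2\delta_j+o(1)=(1+t)\big(1-(1+t)\delta_j\big)+o(1). \tag{4}
$$

We have $\sum_j\zeta_j^*R\zeta_j=p-\eta\operatorname{tr}R$ and $\sigma^2m\to0$. Summing (3) therefore yields $\sigma^2\sum_j\delta_j=\eta t+o(1)$. Since $\|\Lambda\|\le1$, we also have $\sigma^2\sum_jc_j^*Rc_j\le t$. Summing (4) now yields

$$
\frac t{1+t}\ge\sigma^2n-\eta t(1+t)-o(1).
$$

If $t\le\eta^{-1/3}$, then $\eta t(1+t)\le2\eta^{1/3}$. Otherwise $t/(1+t)\ge1-\eta^{1/3}$. In both cases, (3) gives

$$
\ell\ge\zeta_1^*R\zeta_1\ge\frac t{1+t}-o(1)\ge\min\{1,\sigma^2n\}-2\eta^{1/3}-o(1).
$$

Choose $\eta$ with $2\eta^{1/3}<\varepsilon$. ∎

### B.2 A bound that holds for every controller

Fix $z$ with $|z|=1$. Almost surely $z-A$ is invertible. If $z$ is an eigenvalue of $A_c$, set $K(z)=0$; this will not affect integrals over the circle. Write $\operatorname{vol}(Y)=\det(Y^*Y)^{1/2}$.

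Let $U$ and $U_\perp$ be real orthonormal bases of the range of $B$ and its complement. Let $Y\in\mathbb C^{d\times m}$ be an orthonormal basis of the kernel of $S=U_\perp^\top(z-A)$, chosen as a function of $S$. Define

$$
v_i(z)=\operatorname{vol}(P_iY),\qquad v_0=1.
$$

Section B.3 shows that each $v_i>0$ almost surely.

Feedback does not change $S$. Writing the matrix in block triangular form gives

$$
|\det(z-A-BK(z))|=\operatorname{vol}(S^*)\,\big|\det\big(U^\top(z-A-BK(z))Y\big)\big|. \tag{5}
$$

The same identity with $K=0$ gives

$$
\operatorname{vol}(S^*)\ge|\det(z-A)|\,(1+\|A\|)^{-m}. \tag{6}
$$

Let $V$ be a real orthonormal basis of $W_k^\perp$. Condition on $\mathcal G_k$ and $U_\perp^\top AV$. This fixes $Y$ and $K(z)$. By Lemma 5, $G=U^\top AV$ still has independent $\mathcal N(0,\sigma^2)$ entries.

The $m\times m$ matrix in (5) is a fixed matrix minus $GV^\top Y$. Factor $V^\top Y=Y'T$, where $Y'$ has orthonormal columns and $|\det T|=v_k$. The last factor of (5) is then $v_k|\det(\Xi-GY')|$ for a fixed matrix $\Xi$.

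Now $|\det(\Xi-GY')|$ is the product over $j$ of the distance from row $j$ to the span of the earlier rows. Given those rows, this distance has the form $\|a+\xi\|$ of Lemma 6, with $v^2=(m-j+1)\sigma^2$. Thus

$$
\log|\det(\Xi-GY')|\ge\log\big(\sigma^m\sqrt{m!}\big)-E(z),\qquad E(z)\ge0,\quad\mathbb EE(z)\le2m.
$$

Since $m=o(d)$, we have $\log(\sigma^m\sqrt{m!})\ge\frac m2\log\frac{g^2m}{ed}=-o(d)$. Combining this with (5) and (6), on the event $\|A\|\le3g$,

$$
\log|\det(z-A-BK(z))|\ge\log|\det(z-A)|+\log v_k(z)-E(z)-o(d). \tag{7}
$$

### B.3 The effect of one query

Fix $i<k$, and put $n=d-i$ and $p=n-m\ge1$. Condition on $\mathcal G_i$. Choose:

- a real orthonormal basis $V$ of $W_i^\perp$ with first column $q_{i+1}$;
- a matrix $\Pi\in\mathbb C^{p\times d}$ with orthonormal rows that annihilates $(z-A)W_i$ and the range of $B$.

Both choices are $\mathcal G_i$-measurable. By Lemma 5, the matrix $Z=\Pi(z-A)V$ has the form in Lemma 7, with $\Lambda=z\Pi V$. Let $\ell_i(z)=\operatorname{dist}(e_1,\ker Z)^2$.

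The columns of $(z-A)Y$ lie in the complex range of $B$. Hence $\Pi(z-A)P_iY=0$, so the range of $V^\top Y$ lies in $\ker Z$. Since $P_{i+1}=P_i-q_{i+1}q_{i+1}^\top$, the rank-one determinant formula gives

$$
v_{i+1}^2=v_i^2\operatorname{dist}\big(e_1,\operatorname{range}V^\top Y\big)^2\ge v_i^2\,\ell_i. \tag{8}
$$

By Lemma 7, $\ell_i>0$ almost surely, so all $v_i$ are positive by induction.

Note that $\sigma^2n=r(i/d)^2$, and define

$$
D_i(z)=\log_+\frac{\min\{1,r(i/d)^2\}}{\ell_i(z)}.
$$

Fix $\theta\in(0,1)$. For $p\ge\theta d$, Lemma 7 shows that $D_i$ tends to zero in probability and is bounded in $L^2$, uniformly in $i$ and $z$. So $\mathbb ED_i\to0$ uniformly. The terms with $p<\theta d$ have total expectation at most $C\theta d\log(e/\theta)$. Since $\theta$ is arbitrary,

$$
\sup_{|z|=1}\sum_{i<k}\mathbb ED_i(z)=o(d).
$$

As $r$ is decreasing, (8) yields

$$
\log v_k(z)\ge d\int_0^{k/d}\log\min\{1,r(u)\}\,du-\frac12\sum_{i<k}D_i(z). \tag{9}
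$$

### B.4 Conclusion

By Jensen's formula, $\mathcal H(M)$ is the average of $\log|\det(z-M)|$ over the unit circle. Moreover,

$$
\det(z-M)=\det(z-A_c)\det(z-A-BK(z)),\qquad \mathcal H(A_c)\ge0.
$$

Average (7) and (9) over the circle. By Fubini's theorem and Markov's inequality, the averages of $E$ and $\sum_iD_i$ are $o_P(d)$. Since $\mathcal H(A)=hd+o_P(d)$, this proves (1).

The right side of (1) is at least $\varphi(s)-\varepsilon$. Fix $0<\gamma<\rho_g(s)$. Queries to $A$ are equivalent to queries to $A/\gamma$, and $M/\gamma$ is the closed loop of $(A/\gamma,B)$ with a rescaled controller. Applying (1) with $g/\gamma$ in place of $g$ gives

$$
\mathcal H(M/\gamma)/d\ge\varphi(s)-s\log\gamma-o_P(1).
$$

The constant on the right is positive, so $\rho(M)>\gamma$ w.h.p. This proves (2). ∎

## Appendix C. Proof of Theorem 2

Put $b=Be_1$. In Sections C.1 and C.2 the noise is zero, so $x_j=LA^{j-1}b$.

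### C.1 The Hessenberg form

Apply Gram–Schmidt to $x_1,\dots,x_{\min(k+1,d)}$ and complete the result to an orthonormal basis $q_1,\dots,q_d$, using only the observed states. Let $Q=(q_1,\dots,q_k)$. In this basis,

$$
A=\begin{pmatrix}H&G_1\\ \beta_ke_1e_k^\top&G_2\end{pmatrix},\qquad b=\|b\|e_1,
$$

where $H$ is $k\times k$ and upper Hessenberg, with subdiagonal $\beta_1,\dots,\beta_{k-1}$. If $k=d$, only $H$ is present and we set $\beta_d=0$.

Lemma 5 gives the classical law of this form. We have $\beta_j\sim\sigma\chi_{d-j}$. The entries $H_{ij}$ with $i\le j$ and the entries of $G_1,G_2$ are $\mathcal N(0,\sigma^2)$. All these variables are independent. Since $\log(\chi_n/\sqrt n)$ has mean and variance $O(1/n)$,

$$
\log(\beta_1\cdots\beta_{k-1})=\varphi(s)d+o_P(d). \tag{10}
$$

**Lemma 8.** *For each $\varepsilon>0$ there is $C$ such that, w.h.p.,*

$$
\|e_k^\top H^j\|\le C\prod_{i=k-j}^{k-1}\big(r(i/d)+\varepsilon\big)\qquad\text{for all }0\le j<k.
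$$

*If $s<1$, then also $\|G_2^j\|\le C(r(s)+\varepsilon)^j$ for all $j\ge0$, w.h.p.*

*Proof.* Fix $\alpha\in[0,s)$. Let $H_\alpha$ be the principal submatrix of $H$ on the indices greater than $\lfloor\alpha d\rfloor$. By the law above, it is distributed as the leading Hessenberg block of a Gaussian matrix $G$ of size $d-\lfloor\alpha d\rfloor$. We may therefore write

$$
GQ'=Q'H_\alpha+\beta_k\,qe^\top,
$$

where $Q'$ has orthonormal columns, $q$ is a unit vector and $e$ is the last coordinate vector. Telescoping gives

$$
Q'H_\alpha^l=G^lQ'-\sum_{j<l}G^{l-1-j}q\;\beta_ke^\top H_\alpha^j.
$$

For fixed $j$, the row $\beta_ke^\top H_\alpha^j$ involves only a bounded number of entries, all in the bottom right corner. The subdiagonal ones tend to $r(s)\le r(\alpha)$, and the others tend to zero. So this row has norm at most $r(\alpha)^{j+1}+o_P(1)$. The Bai–Yin bound then gives, for fixed $l$,

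$$
\|H_\alpha^l\|\le(l+1)^2r(\alpha)^l+o_P(1).
$$

Choose $l$ with $(l+1)^2r(\alpha)^l<(r(\alpha)+\varepsilon/2)^l$. By submultiplicativity, w.h.p.

$$
\|H_\alpha^j\|\le C\,(r(\alpha)+\varepsilon/2)^j\quad\text{for all }j. \tag{11}
$$

The bound on $G_2^j$ follows in the same way, directly from Bai–Yin.

Now take $\theta>0$ with $g\sqrt{2\theta}\le\varepsilon/2$, and apply (11) on the finite grid $\{0,\theta,2\theta,\dots\}\cap[0,s)$. The row $e_k^\top H^j$ is supported on the indices at least $i=k-j$. The $j$-th multiplication by $H$ can therefore be replaced by multiplication by $H_\alpha$, where $\alpha$ is the largest grid point with $\lfloor\alpha d\rfloor<i$. For large $d$, this $\alpha$ satisfies $r(\alpha)\le r(i/d)+\varepsilon/2$. The product splits into at most $1+1/\theta$ powers, and (11) bounds each of them. ∎

We draw two consequences.

First, suppose $s<1$. As $r$ is decreasing, the geometric mean of the factors in Lemma 8 is largest for $j=k-1$. That mean tends to $\rho_g(s)$ as $d\to\infty$ and then $\varepsilon\to0$. Also $r(s)<\rho_g(s)$. So there is $\gamma_1<\gamma$ such that, w.h.p.,

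$$
\|e_k^\top H^j\|\le C\gamma_1^j\quad(j<k),\qquad\|G_2^j\|\le C\gamma_1^j\quad(j\ge0). \tag{12}
$$

Second, in both cases of the theorem, put $\psi=\max\{0,-\varphi(s)\}$. Concavity gives $\varphi\ge-\psi$ on $[0,s]$. Also $\int_0^1\log(1+\varepsilon/r)\to0$ as $\varepsilon\to0$. Lemma 8 and (10) therefore imply

$$
\max_{j<k}\frac{\|e_k^\top H^j\|}{\beta_1\cdots\beta_{k-1}}\le\max_{j<k}e^{-\varphi((k-j)/d)\,d+o_P(d)}\le e^{\psi d+o_P(d)}. \tag{13}
$$

**Lemma 9.** *The fitted coefficients satisfy $\sum_{i=0}^k|p_i|\le e^{hd+o_P(d)}$.*

*Proof.* Let $p(z)=\sum_ip_iz^{k-i}$. The normal equations are $Q^\top p(A)b=0$, or equivalently $p(H)e_1=0$. They have a unique monic solution of degree $k$, so $p(z)=\det(z-H)$ by Cayley–Hamilton.

Let $\pi_j$ be the characteristic polynomial of the leading $j\times j$ block of $H$, with $\pi_0=1$. Expanding along the last column gives

$$
\pi_j=z\pi_{j-1}-\sum_{i=1}^jH_{ij}\,\beta_i\cdots\beta_{j-1}\,\pi_{i-1}.
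$$

Fix $|z|=1$, and write $r_i=r(i/d)$, so that $\mathbb E\beta_i^2=r_i^2$. By independence,

$$
\mathbb E|\pi_j|^2=\mathbb E|\pi_{j-1}|^2+\sigma^2\sum_{i=1}^jr_i^2\cdots r_{j-1}^2\,\mathbb E|\pi_{i-1}|^2.
$$

Thus $\nu_j=\mathbb E|\pi_j|^2/\prod_{l=0}^{j-1}\max\{1,r_l^2\}$ satisfies $\nu_j\le\nu_{j-1}+\sigma^2\sum_{i<j}\nu_i$. For $\sigma\le1$, induction gives $\nu_j\le(1+2\sigma)^j\le e^{2g\sqrt d}$. By Parseval's identity, $\mathbb E\sum_ip_i^2\le e^{2hd+o(d)}$. Markov's inequality and Cauchy–Schwarz finish the proof. ∎

### C.2 The noiseless closed loop

For $j<k$ we have $\kappa f_j=Lp_{j+1}$. With $M=A+b\kappa$, it follows that

$$
Mf_j=Af_j+p_{j+1}x_1=f_{j+1}.
$$

The residual $f_k$ is orthogonal to the range of $Q$, and $\kappa$ vanishes on the orthogonal complement of that range. Hence

$$
M=\begin{pmatrix}N&G_1\\ \beta_ke_1e_k^\top&G_2\end{pmatrix},\qquad N=\widehat FJ\widehat F^{-1},
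$$

where $\widehat F=Q^\top F$ and $J$ is the nilpotent shift $e_j\mapsto e_{j+1}$. The matrices $N$ and $H$ differ only in their first row. By the Hessenberg structure,

$$
e_k^\top N^j=e_k^\top H^j\qquad(0\le j<k). \tag{14}
$$

The matrix $\widehat F$ is upper triangular, with last diagonal entry $L\|b\|\beta_1\cdots\beta_{k-1}$. Thus

$$
e_k^\top N^j\widehat F=e_k^\top\widehat FJ^j=L\|b\|\beta_1\cdots\beta_{k-1}\,e_{k-j}^\top .
$$

This identifies every row of $\widehat F^{-1}$. By (13), (14) and $\|b\|\to g$,

$$
\|F^+\|=\|\widehat F^{-1}\|\le L^{-1}e^{\psi d+o_P(d)}. \tag{15}
$$

Suppose $s<1$. For $|z|\ge\gamma$ define

$$
a(z)=\beta_ke_k^\top(z-N)^{-1},\qquad R(z)=(z-G_2)^{-1},\qquad\omega(z)=a(z)G_1R(z)e_1.
$$

By (12) and (14), $a$ and $R$ are uniformly bounded w.h.p. Expanding both in powers of $1/z$ gives

$$
\sup_{|z|\ge\gamma}|\omega(z)|\le\sum_{j<k}\sum_{l\ge0}\gamma^{-j-l-2}\,\big|\beta_ke_k^\top H^jG_1G_2^le_1\big|.
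$$

The matrix $G_1$ is independent of $(H,\beta_k,G_2)$. When (12) holds and $\beta_k\le3g$, the conditional expectation of this sum is at most $C\sigma\to0$. So $\sup|\omega|\le1/2$ w.h.p.

Consider the equation $(z-M)(x;y)=(\xi;\zeta)$, and put $t=\beta_ke_k^\top x$. Then

$$
x=(z-N)^{-1}(\xi+G_1y),\qquad y=R(\zeta+te_1),\qquad(1-\omega)t=a(\xi+G_1R\zeta).
$$

Thus $z-M$ is invertible and $\|\xi+G_1y\|\le C\|(\xi;\zeta)\|$. Moreover,

$$
F^+(x;y)=(z-J)^{-1}\widehat F^{-1}(\xi+G_1y),\qquad\|(z-J)^{-1}\|\le d\max\{1,\gamma^{-d}\}.
$$

We conclude that, w.h.p., $\rho(M)<\gamma$ and

$$
\sup_{|z|\ge\gamma}\|F^+(z-M)^{-1}\|\le L^{-1}e^{(\psi+\log_+(1/\gamma))d+o_P(d)}. \tag{16}
$$

If $k=d$, then $M=N$ is nilpotent and (16) follows directly from (15).

Let $X=(x_1,\dots,x_k)$. Then $F=X\mathcal T$, where $\mathcal T$ is the upper triangular Toeplitz matrix with first row $(p_0,\dots,p_{k-1})$. Define

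$$
\Theta=\begin{pmatrix}\kappa/L\\ X^+\end{pmatrix}=\begin{pmatrix}(p_1,\dots,p_k)\\ \mathcal T\end{pmatrix}F^+.
$$

We have $\|\mathcal T\|\le\sum_i|p_i|$. By Lemma 9, (15), (16) and the choice of $L$, there is $c'>0$ such that, w.h.p.,

$$
\rho(M)<\gamma,\qquad\|\Theta\|\le e^{-c'd},\qquad\sup_{|z|\ge\gamma}\|\Theta(z-M)^{-1}\|\le e^{-c'd}. \tag{17}
$$

Call a pair $(A,b)$ *good* if its noiseless run satisfies (17).

### C.3 Adding the noise

Now let $X,\kappa,\Theta$ and $q_j$ be computed from the noisy trajectory. Almost surely $X$ has full column rank. Put $\mathsf W=(w_1,\dots,w_{k+1})$ and

$$
\widetilde b=b+w_1/L,\qquad\widetilde A=A+(w_2,\dots,w_{k+1})X^+.
$$

Then $x_1=L\widetilde b$ and $x_{j+1}=\widetilde Ax_j$ for $j\le k$. The observed run is thus exactly the noiseless run of $(\widetilde A,\widetilde b)$. We claim that the total variation distance between the law of this pair and the prior tends to zero.

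Encode the pair by $y_0=\widetilde b$ and $y_j=\widetilde Aq_j$ for $1\le j\le d$. Each $q_j$ is a function of $y_0,\dots,y_{j-1}$. We have $y_0=b+\mu_0$ and $y_j=Aq_j+\mu_j$, where

$$
\mu_0=w_1/L,\qquad\mu_j=(w_2,\dots,w_{k+1})X^+q_j.
$$

For $j\le k$, the vector $X^+q_j$ lists the coefficients of $q_j$ in terms of $x_1,\dots,x_j$. For $j>k$, it is zero. So, given $\mathsf W$, each $\mu_j$ is a function of $y_0,\dots,y_{j-1}$.

By Lemma 5, $y_j$ has law $\mathcal N(\mu_j,\sigma^2I)$ given $\mathsf W$ and the earlier $y_i$. Let $\mathbb P_0$ be the law under which $\mathsf W$ is unchanged and the $y_j$ are independent $\mathcal N(0,\sigma^2I)$, independent of $\mathsf W$. Under $\mathbb P_0$, the encoded pair has the prior law. The density of the true law with respect to $\mathbb P_0$ is

$$
\exp\Big(\sigma^{-2}\sum_j\langle\mu_j,y_j\rangle-\tfrac12\sigma^{-2}\sum_j\|\mu_j\|^2\Big).
$$

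Under $\mathbb P_0$, the first term in the exponent is a martingale. Its predictable quadratic variation is

$$
\sigma^{-2}\sum_j\|\mu_j\|^2\le\sigma^{-2}\|\mathsf W\|_F^2\big(L^{-2}+\|X^+\|^2\big).
$$

This tends to zero in probability, by (17) and $\|\mathsf W\|_F=O_P(d)$. Stopping the martingale before its variation exceeds a small constant shows that it too tends to zero in probability. The density therefore tends to one in probability. As it has mean one, it converges in $L^1$, which proves the claim.

Consequently $(\widetilde A,\widetilde b)$ is good w.h.p. With $\widetilde M=\widetilde A+\widetilde b\kappa$, the true closed loop is

$$
A+BK=\widetilde M-\mathsf W\Theta.
$$

For $|z|\ge\gamma$,

$$
z-A-BK=\big(I+\mathsf W\Theta(z-\widetilde M)^{-1}\big)(z-\widetilde M).
$$

By (17) and $\|\mathsf W\|=O_P(d)$, w.h.p. both factors are invertible for all such $z$. Hence $\rho(A+BK)<\gamma$. ∎

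## Appendix D. Proof of Proposition 4

**Part 1.** The two programs of Treven et al. (2021) are feasible simultaneously, by their Theorem 1. The constraint in their Section 3.1 implies that, for some matrix $X$ and some $t\in(0,1)$,

$$
X\succeq I,\qquad\begin{pmatrix}X&X\\X&tD_{xx}\end{pmatrix}\succeq0,\qquad D_{xx}=\frac{\lambda I+\sum_{j\le\tau}x_jx_j^\top}{c_\delta\sigma_w^2}.
$$

Here $c_\delta$ is the $(1-\delta)$-quantile of $\chi^2_{d(d+m)}$, which is at least $d^2/2$ for large $d$. A Schur complement gives $D_{xx}\succeq I$. Since $\lambda=\sigma_w^2d/g^2$, stopping requires, for large $d$,

$$
\sum_{j\le\tau}x_jx_j^\top\succeq\tfrac14\sigma_w^2d^2I.
$$

This forces $\tau\ge d$.

W.h.p., $\|B\|\le3g$ and $A$ has an eigenvalue of modulus at most $1/2$. Let $v$ be a corresponding unit left eigenvector. Under Gaussian probing,

$$
\mathbb E\big[|v^*x_j|^2\mid A,B\big]\le\tfrac43(\sigma_w^2+9g^2\sigma_u^2).
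$$

Markov's inequality applied to $\sum_{j\le cd^2}|v^*x_j|^2$ proves the second claim.

**Part 2.** We follow the argument of Chen and Hazan (2021), keeping track of constants. Extend the trajectory with zero inputs after $\tau$. In the notation of Section 3, put $a_t=\|P_{t-1}x_t\|$.

Given $\mathcal G_{t-1}$, the vector $P_tx_{t+1}$ is Gaussian with covariance $\sigma^2a_t^2P_t$. So $a_{t+1}/a_t$ stochastically dominates $\sigma\chi_{d-t}$. Let $t_0=\lfloor(1-g^{-2})d\rfloor$ and fix $\theta>0$. By concentration of $\chi$ variables and a union bound, w.h.p.

$$
a_{t+1}\ge e^{-\theta}r(t/d)\,a_t\qquad\text{for all }1\le t<t_0.
$$

Also $a_1=\|Bu_0+w_1\|\ge\sigma_w$ w.h.p. Taking $\theta$ small gives $\|x_{t_0}\|>e^{(h-\varepsilon)d}$ w.h.p. Finally, $s_*>1-g^{-2}$, so by Theorem 3 the probability of success with $\tau<t_0$ tends to zero. ∎
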